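# Can General Linear Networks Store Multiple Input Streams with Fewer Nodes Than Orthogonal Networks?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Restricted isometry guarantees for the short-term memory of linear networks have centered on orthogonal connectivity. We ask how many nodes can be saved by allowing arbitrary time-invariant weights. For every input model that is closed under time shifts and windowing, we show that an $M$-node linear network with restricted condition number $\kappa$ can be replaced by an orthogonal network with $O(M\log 2\kappa)$ nodes and condition number at most $2\kappa$. The overhead depends on neither the number of streams $L$ nor their length $N$. The same argument gives lower bounds for all linear networks. For example, at any fixed $\kappa\ge2$, inputs with $K\ge2$ active streams require $\Theta(NK\log(eL/K))$ nodes, although $O(NK+K\log(eL/K))$ unstructured measurements suffice. The closure assumption cannot be dropped: for $K\le L$ and long enough streams, we construct a basis in which $K$-sparse inputs need $O(K\log(eNL/K))$ nodes in a delay line but $\Omega(KN/\kappa)$ nodes in any orthogonal network.**

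***Index Terms*—Short-term memory, non-normal networks, restricted isometry property, lower bounds**

## I. Introduction

A recurrent network retains a trace of its past inputs in its current state. The simplest model of this short-term memory (STM) has $M$ nodes $x[n]\in\mathbb R^M$, driven by $L$ streams $s[n]\in\mathbb R^L$ according to

$$x[n]=Wx[n-1]+Zs[n]+\tilde\epsilon[n],\tag{1}$$

with connectivity $W\in\mathbb R^{M\times M}$, feed-forward weights $Z\in\mathbb R^{M\times L}$ and noise $\tilde\epsilon[n]$. Throughout, a *linear network* is any system of the form (1), and it is *orthogonal* if $W^TW=I$.

Charles, Yin and Rozell [1], extending [2], showed that a random orthogonal network with $O(K\mu^2\log^5(NL))$ nodes stably stores $L$ streams of length $N$ that are $K$-sparse in a basis of coherence $\mu$. Two routes to smaller networks suggest themselves. One is to abandon orthogonality and use leaky, unstable or highly non-normal dynamics. The other is to exploit more structure between the streams, such as the knowledge that only a few are active or that they form a low-rank matrix.

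We establish limits on both routes. Call an input model time-homogeneous if it is closed under time shifts and multiplication by nonnegative windows. Sparsity in time, burst sparsity and low rank are all of this kind. On such models we show that every linear network satisfying a restricted isometry property (RIP) can be converted into an orthogonal one. At fixed conditioning, the conversion multiplies the number of nodes by a constant and at most doubles the condition number.

We then consider structure that lies across the streams. With the same allowances, no linear network beats the strategy of compressing each time step separately and buffering the results. In particular, a network that must remember which streams were active pays for that information $N$ times, even though the active set never changes.

Finally, we give two examples that mark the limits of these results. One of them is a sparsity basis, whose model is not time-homogeneous, for which leaving the orthogonal class removes the coherence factor altogether.

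## II. Background

### A. Network memory

For unstructured inputs, the length of the recoverable history is bounded by the number of nodes [4], [5], and related lower bounds hold for linear readouts of a delayed input [6]. Sparsity allows much longer histories [7], [2].

Non-normal connectivity is known to help under some criteria. When the norm of the feed-forward vector is fixed and noise enters at every step, normal networks have total Fisher memory one, while non-normal networks can reach order $M$ [8]. Non-normal amplification can also lower the activity needed to hold a memory [9]. Those criteria differ from the RIP, which compares the largest and smallest gains over an input model.

The known ways of simplifying a general $W$ do not preserve both size and conditioning. Diagonalization leaves the eigenvalues off the unit circle and can be very ill-conditioned [10]. Unitary dilation [11] and realization on the roots of unity [12] give networks whose size grows linearly with the time horizon.

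### B. Restricted isometry property

We index inputs by their age, writing $s_t=s[N-t]$ for $0\le t<N$ and $s_t=0$ for all other integers $t$. Starting from $x[0]=0$, Equation (1) gives

$$x[N]=As+\epsilon,\qquad As=\sum_{t=0}^{N-1}W^tZs_t,\tag{2}$$

where $\epsilon$ is the accumulated noise. Unmarked norms are Euclidean.

A linear map $A$ has *bounds $(a,b)$* on a set $\mathcal S$ if

$$a\|s\|^2\le\|As\|^2\le b\|s\|^2\qquad\text{for all }s\in\mathcal S.$$

It is *$\kappa$-conditioned* on $\mathcal S$ if it has bounds $(a,\kappa a)$ for some $a>0$. The RIP with constant $\delta$ is the case $\kappa=(1+\delta)/(1-\delta)$. We apply the same terms to the network that defines $A$.

Conditioning constrains every decoder. Suppose a decoder recovers each $s\in\mathcal S_0$ from $As+\epsilon$ with error at most $\alpha\|\epsilon\|$, for all $\epsilon$. Applying it to the midpoint of $As$ and $As'$ shows that $\|s-s'\|\le\alpha\|A(s-s')\|$. If the energy gain on such differences is at most $b$, then $A$ is $\alpha^2b$-conditioned on $\mathcal S_0-\mathcal S_0$. Some gain constraint is needed here, since otherwise rescaling $Z$ would overcome any noise.

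We will use the following standard consequence of concentration for random projections [13] and the covering argument of [14].

**Fact II.1.** *There is a universal constant $C_0$ with the following property. Given $n$ subspaces of $\mathbb R^d$ of dimension at most $k$, and an integer $m$ with $C_0(k+\log n)\le m\le d$, there is an $m\times d$ matrix $V$ with orthonormal rows such that $\sqrt{d/m}\,V$ has bounds $(0.9,1.1)$ on their union.*

### C. RIP for STM

The benchmark for multiple streams is the following result. Its coherence parameter compares the blocks of the basis $\Psi$ with sinusoids and satisfies $1\le\mu^2(\Psi)\le N$.

**Theorem II.2** ([1, Theorem IV.1], with a full proof in [3]). *Let $N$ exceed a universal constant, let $K\le N$, and let $M\le NL$ be even. Take $W$ orthogonal with $M/2$ independent, uniformly distributed conjugate pairs of eigenvalues, and take $Z$ with independent $\mathcal N(0,1/M)$ entries. For $(NL)^{-\log^4(NL)}\le\eta\le1/e$, the condition*

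$$M\ge C\delta^{-2}K\mu^2(\Psi)\log^5(NL)\log(1/\eta)$$

*gives the RIP with constant $\delta$ on inputs that are $K$-sparse in $\Psi$, with probability at least $1-\eta$.*

The journal paper [3] also recovers a fixed low-rank input whose temporal factors are incoherent with sinusoids. These are sufficient conditions for one random ensemble, and they do not compare that ensemble with other networks.

The closest lower bound we know is due to Cevher, Kapralov, Scarlett and Zandieh [15]. They show that non-adaptive samples of the discrete Fourier transform (DFT) gain nothing from block sparsity in $\ell_2/\ell_2$ recovery. Their hard signals are concentrated in a small part of the sampled domain, and our lower bound shares that idea. The new difficulty is that a general network does not sample frequencies, so its nodes cannot simply be counted band by band.

Our solution is related in spirit to low-rank approximation of matrices with displacement structure [16] and of positive semidefinite Toeplitz matrices [17], where the rank bounds carry logarithms of the dimension. Here the Gram matrix $A^TA$ need not be Toeplitz, and our bound has no dependence on $N$ or $L$.

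## III. Time-homogeneous input model

A *window* is a vector $\phi\in[0,\infty)^N$. For a window $\phi$ and a shift $\tau\in\mathbb Z$, define the *excerpt* $s^{\phi,\tau}$ of an input $s$ by

$$s^{\phi,\tau}_t=\phi_t\,s_{t+\tau},\qquad 0\le t<N.$$

A model $\mathcal S$ is *time-homogeneous* if it contains every excerpt of each of its members. The following models all qualify:

- inputs that are $K$-sparse in a basis $\Phi\otimes I_N$, where the orthogonal matrix $\Phi$ mixes the streams;
- inputs with at most $K$ nonzero streams;
- inputs whose streams share a support of size at most $K$;
- inputs made of at most $K$ bursts, each confined to $T$ consecutive steps of one stream;
- inputs whose $L\times N$ matrix has rank at most $R$.

On such a model, we can move the network to the frequency domain by averaging over excerpts. For $0\le j<2N$, set

$$\zeta_j=e^{\mathrm i\pi j/N},\qquad \hat s_j=\sum_t\zeta_j^{\,t}s_t,\qquad G_j^\phi=\sum_{t=0}^{N-1}\phi_t\zeta_j^{-t}W^tZ.$$

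The vector $As^{\phi,\tau}$ vanishes unless $|\tau|<N$, and substitution in (2) gives $\sum_\tau\zeta_j^{\,\tau}As^{\phi,\tau}=G_j^\phi\hat s_j$. By Parseval's identity,

$$\frac1{2N}\sum_j\|G_j^\phi\hat s_j\|^2=\sum_\tau\|As^{\phi,\tau}\|^2 .$$

We also have $\sum_\tau\|s^{\phi,\tau}\|^2=\|\phi\|^2\|s\|^2$. Therefore, if $A$ has bounds $(a,b)$ on a time-homogeneous model $\mathcal S$, then every window $\phi$ and every $s\in\mathcal S$ satisfy

$$a\|\phi\|^2\|s\|^2\le\frac1{2N}\sum_j\|G_j^\phi\hat s_j\|^2\le b\|\phi\|^2\|s\|^2.\tag{3}$$

The vector $G_j^\phi\hat s_j$ is the final state of a complex network with connectivity $\zeta_jI$ and feed-forward matrix $G_j^\phi$. So (3) already describes a unitary network with the same conditioning as the original. However, it has $M$ nodes at each of $2N$ frequencies. The task is to discard all but $O(M)$ of these $2NM$ nodes, with an error that is controlled on the whole model and with no assumption on $W$.

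## IV. RIP for arbitrary linear networks

### A. Reduction to orthogonal networks

**Theorem IV.1.** *Let $(W,Z)$ be any linear network with $M$ nodes, let $N\ge1$, and let $0<\gamma<1$. There is an orthogonal network $(W',Z')$ with $(W')^{2N}=I$ and*

$$M'\le16M\log_2(8/\gamma)$$

*nodes that has the following property. On every time-homogeneous model of length-$N$ inputs on which $(W,Z)$ has bounds $(a,b)$, the network $(W',Z')$ has bounds $(a-\gamma b,\,b)$.*

Taking $\gamma=1/(2\kappa)$ turns a $\kappa$-conditioned network into a $2\kappa$-conditioned orthogonal network with at most $16M\log_2(16\kappa)$ nodes. Taking $\gamma=\delta/2$ turns an RIP constant $0<\delta<1/2$ into $2\delta$ with at most $16M\log_2(16/\delta)$ nodes. The construction does not use the model, so a single orthogonal network inherits all of these guarantees at once.

The theorem rests on a lemma stating that, for a suitable window, the approximate ranks of the matrices $G_j^\phi$ add up to $O(M\log(2/\gamma))$. The approximation error is expressed through other windows, so that (3) can control it.

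**Lemma IV.2.** *For every linear network with $M$ nodes and every $0<\gamma<1$, there are finitely many windows $\chi,\beta^0,\beta^1,\dots$ and matrices $B_j\in\mathbb C^{m_j\times L}$, $0\le j<2N$, such that*

$$\|\chi\|=1,\qquad\sum_q\|\beta^q\|^2\le\gamma,\qquad\sum_jm_j\le8M\log_2(8/\gamma),$$

*and, for all $j$ and all $v\in\mathbb C^L$,*

$$\|G_j^\chi v\|^2-\sum_q\|G_j^{\beta^q}v\|^2\le\|B_jv\|^2\le\|G_j^\chi v\|^2.\tag{4}$$

The window $\chi$ will be a repeated convolution of boxes, a standard device in sparse Fourier algorithms. This makes $G_j^\chi$ a product of identical factors. We measure each factor between a different pair of norms, built from the trajectories of the network itself.

*Proof.* Inequality (4) is unchanged if all windows and all $B_j$ are multiplied by one positive number. It is therefore enough to obtain $\sum_q\|\beta^q\|^2\le\gamma\|\chi\|^2$ with $\chi\ne0$.

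*Step 1: the windows.* Put

$$p=\lceil\log_2(2/\gamma)\rceil,\qquad r=p+1,\qquad h=\lceil N/r\rceil .$$

Then $r\le\log_2(8/\gamma)$ and $r(h-1)\le N-1$. Let $f(x)=h^{-1}\sum_{t=0}^{h-1}x^t$, and define $\chi$ by $f(x)^r=\sum_t\chi_tx^t$. This is a window whose entries sum to one. At most $rh$ of them are nonzero, so $\|\chi\|^2\ge1/(rh)$.

For $0\le q\le p(h-1)$, let $\beta^q$ equal $2^{-p}h^{-3/2}$ on $\{q,\dots,q+h-1\}$ and zero elsewhere. These supports lie in $\{0,\dots,N-1\}$. There are at most $ph$ such windows, each of squared norm $4^{-p}h^{-2}$. Since $p(p+1)\le2^{p+1}$,

$$\sum_q\|\beta^q\|^2\le\frac{p\,4^{-p}}h\le p(p+1)4^{-p}\|\chi\|^2\le2^{1-p}\|\chi\|^2\le\gamma\|\chi\|^2 .$$

*Step 2: a chain of norms.* Define Hilbert norms on $\mathbb C^M$ by

$$|u|_0^2=h\|u\|^2,\qquad|u|_k^2=\sum_{q=0}^{k(h-1)}\|W^qu\|^2\quad(1\le k\le p).$$

Let $F_j=f(\zeta_j^{-1}W)$, so that $G_j^\chi=F_j^{\,p+1}Z$. We claim that

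$$\frac1{2N}\sum_j|F_ju|_{k-1}^2\le\frac1h|u|_k^2\qquad(1\le k\le p).\tag{5}$$

Parseval's identity gives, for each $q\ge0$,

$$\frac1{2N}\sum_j\|W^qF_ju\|^2=\frac1{h^2}\sum_{t=0}^{h-1}\|W^{q+t}u\|^2 .$$

For $k=1$, take $q=0$ and multiply by $h$. For $k\ge2$, sum over $0\le q\le(k-1)(h-1)$. Each exponent $q+t$ is at most $k(h-1)$ and occurs at most $h$ times. This proves (5).

Write $F_{j,k}$ for $F_j$ viewed as a map from $(\mathbb C^M,|\cdot|_k)$ to $(\mathbb C^M,|\cdot|_{k-1})$. Let

$$E_j=\frac1p\sum_{k=1}^p\|F_{j,k}\|_{\mathrm{HS}}^2,$$

where the Hilbert–Schmidt norms are taken between these spaces. Summing (5) over an orthonormal basis for $|\cdot|_k$, and then averaging over $k$, gives

$$\sum_jE_j\le\frac{2NM}h\le2rM.\tag{6}$$

*Step 3: counting singular values.* The composition $P_j=F_{j,1}\cdots F_{j,p}$ is the matrix $F_j^{\,p}$ viewed as a map from $|\cdot|_p$ to $|\cdot|_0$. Let $m_j$ be the number of its singular values that exceed $2^{-p}$.

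Horn's inequality [18, Theorem 3.3.4] states that $\prod_{i\le m}\sigma_i(XY)\le\prod_{i\le m}\sigma_i(X)\sigma_i(Y)$, with singular values in decreasing order. If $m=m_j\ge1$, it yields

$$2^{-pm}<\prod_{i\le m}\sigma_i(P_j)\le\prod_{k=1}^p\prod_{i\le m}\sigma_i(F_{j,k})\le\left(\frac{E_j}m\right)^{pm/2}.$$

The last step is the arithmetic–geometric mean inequality for the $pm$ numbers $\sigma_i(F_{j,k})^2$, whose sum is at most $pE_j$. Hence $m_j\le4E_j$ for every $j$, and (6) gives $\sum_jm_j\le8rM$.

*Step 4: truncation.* The norm $|\cdot|_0$ is a multiple of the Euclidean norm, so the two have the same orthogonal projections. Let the columns of $Y_j$ be a Euclidean orthonormal basis for the span of the leading $m_j$ left singular vectors of $P_j$. Then every $u$ satisfies

$$h\,\|(I-Y_jY_j^*)F_j^{\,p}u\|^2\le4^{-p}|u|_p^2 .$$

Set $B_j=Y_j^*G_j^\chi$ and take $u=F_jZv$, so that $F_j^{\,p}u=G_j^\chi v$. By the Pythagorean theorem,

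$$0\le\|G_j^\chi v\|^2-\|B_jv\|^2\le\frac{4^{-p}}h\sum_{q=0}^{p(h-1)}\|W^qF_jZv\|^2 .$$

Finally, $2^{-p}h^{-1/2}W^qF_jZ=\zeta_j^{\,q}G_j^{\beta^q}$, so the right side equals $\sum_q\|G_j^{\beta^q}v\|^2$. This proves (4). ∎

*Proof of Theorem IV.1.* Form the complex network whose $j$th block has connectivity $\zeta_jI_{m_j}$ and feed-forward matrix $B_j/\sqrt{2N}$. Its input-to-state map $A'$ satisfies

$$\|A's\|^2=\frac1{2N}\sum_j\|B_j\hat s_j\|^2 .$$

Apply (4) with $v=\hat s_j$, average over $j$, and use (3) for $\chi$ and for each $\beta^q$. For $s$ in the model this gives

$$(a-\gamma b)\|s\|^2\le\|A's\|^2\le b\|s\|^2.$$

Now replace each complex node by its real and imaginary parts. This preserves the norm of the state and turns multiplication by $\zeta_j$ into a plane rotation by $\pi j/N$. The resulting real network is orthogonal, satisfies $(W')^{2N}=I$, and has $2\sum_jm_j$ nodes. ∎

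For $L=1$, each $B_j$ is a column and can be replaced by its norm. The new network is then a weighted selection of rows of the $2N$-point DFT. For a single stream that is sparse in time, designing the smallest linear network with the RIP is thus equivalent to designing a weighted Fourier sampling pattern, up to constant factors in size and conditioning.

### B. Lower bounds for multiple inputs

We now turn to structure across the streams. Let $\Sigma\subset\mathbb R^L$ be any set of patterns that is closed under multiplication by real scalars. Let $m(\Sigma,\kappa)$ be the least number of rows of a real matrix that is $\kappa$-conditioned on $\Sigma$. This is the cost of compressing a single time step.

Two extreme input models are built from $\Sigma$. In the first, one pattern persists and only its amplitude varies:

$$\mathcal P(\Sigma)=\{(g_tv)_{0\le t<N}:\ g\in\mathbb R^N,\ v\in\Sigma\}.$$

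In the second, $\Sigma^N$, the pattern is chosen afresh at every step. The first model can have far fewer degrees of freedom, but the same bounds apply to both.

**Theorem IV.3.** *Let $\mathcal P(\Sigma)\subset\mathcal S\subset\Sigma^N$ and $\kappa\ge1$. The least number of nodes $M^*$ of a linear network that is $\kappa$-conditioned on $\mathcal S$ satisfies*

$$\frac{N\,m(\Sigma,2\kappa)}{8\log_2(16\kappa)}\le M^*\le N\,m(\Sigma,\kappa).\tag{7}$$

*Proof.* For the upper bound, let $B$ be a matrix with $m(\Sigma,\kappa)$ rows that is $\kappa$-conditioned on $\Sigma$. Feed each coordinate of $Bs[n]$ into its own ring of $N$ nodes, on which $W$ acts as a cyclic shift. Then $\|As\|^2=\sum_t\|Bs_t\|^2$, so the network is $\kappa$-conditioned on $\Sigma^N$.

For the lower bound, suppose an $M$-node network has bounds $(a,\kappa a)$ on $\mathcal P(\Sigma)$ with $a>0$. Apply Lemma IV.2 with $\gamma=1/(2\kappa)$. Among the $2N$ frequencies, some $j$ has

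$$m_j\le4M\log_2(16\kappa)/N.$$

Let $v\in\Sigma$ and let $\phi$ be a window. The real and imaginary parts of $G_j^\phi v$ are the images under $A$ of the inputs

$$\big(\phi_t\cos(\pi jt/N)\,v\big)_t\quad\text{and}\quad\big(-\phi_t\sin(\pi jt/N)\,v\big)_t .$$

Both lie in $\mathcal P(\Sigma)$, and their squared norms sum to $\|\phi\|^2\|v\|^2$. Hence

$$a\|\phi\|^2\|v\|^2\le\|G_j^\phi v\|^2\le\kappa a\|\phi\|^2\|v\|^2 .$$

By (4), $B_j$ has bounds $(a/2,\kappa a)$ on $\Sigma$. Stacking its real and imaginary parts gives a real matrix with $2m_j$ rows and the same bounds. Thus $m(\Sigma,2\kappa)\le2m_j\le8M\log_2(16\kappa)/N$. ∎

Charles, Yin and Rozell stress that a network with several inputs must retain the identity of each stream along with its content [1]. Theorem IV.3 determines the cost of doing so.

**Corollary IV.4.** *There is a universal constant $c>0$ for which the following hold.*

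*(i) Let $2\le K\le L$. A linear network that is $\kappa$-conditioned on inputs with at most $K$ nonzero streams has*

$$M\ge\frac{c\,NK\log(eL/K)}{\log^2(2\kappa)}.$$

*For $\kappa\ge2$, there is such a network with $O(NK\log(eL/K))$ nodes.*

*(ii) Let $T\le N$, $L'=L\lfloor N/T\rfloor$ and $2\le K\le L'$. A linear network that is $\kappa$-conditioned on inputs made of at most $K$ bursts of length $T$ has*

$$M\ge\frac{c\,TK\log(eL'/K)}{\log^2(2\kappa)}.$$

*Proof.* (i) Take $\Sigma$ to be the $K$-sparse vectors in $\mathbb R^L$. The upper bound follows from (7) and Fact II.1, with the identity matrix used if the required number of rows exceeds $L$.

For the lower bound we use the usual packing argument. Put $k=\lfloor K/2\rfloor$. There are at least $(L/4k)^{k/2}$ subsets of $\{1,\dots,L\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [19, Lemma 10.12]. Their normalized indicators are unit vectors at mutual distance more than one, and their differences lie in $\Sigma$.

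A matrix with $m$ rows and bounds $(1,2\kappa)$ on $\Sigma$ sends these vectors to points of a ball of radius $\sqrt{2\kappa}$, again at mutual distance more than one. Comparing volumes gives $(L/4k)^{k/2}\le(1+\sqrt{8\kappa})^m$. Injectivity on a $K$-dimensional subspace also gives $m\ge K$. Together these imply

$$m(\Sigma,2\kappa)\ge c'K\log(eL/K)/\log(2\kappa)$$

for a universal $c'>0$. Now apply (7).

(ii) Let $z_l$ be the $l$th column of $Z$. For $0\le i<\lfloor N/T\rfloor$, regard ages $iT,\dots,iT+T-1$ of stream $l$ as a separate stream of length $T$ with feed-forward vector $W^{iT}z_l$. The final state is unchanged. We obtain an $M$-node network that is $\kappa$-conditioned on inputs with at most $K$ of $L'$ streams nonzero, and (i) applies. ∎

The model in (i) is a union of $\binom LK$ subspaces of dimension $NK$. By Fact II.1, an unstructured matrix needs only $O(NK+K\log(eL/K))$ rows, which is the familiar saving of model-based compressive sensing [20]. At fixed conditioning, no linear network achieves this saving. Similarly, (ii) has the same order as the classical lower bound for $KT$ nonzero entries in arbitrary positions.

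The gap is larger for the low-rank model proposed in [1]. With $\Sigma=\mathbb R^L$, Theorem IV.3 shows that a network that is $\kappa$-conditioned on all rank-one inputs needs at least $NL/(8\log_2(16\kappa))$ nodes. Unstructured matrices need only $O(N+L)$ rows [21]. This is consistent with [3], whose guarantee depends on the coherence of the particular input.

## V. Examples

### A. Dependence on the condition number

The logarithm in (7) cannot be replaced by any function that is $o(\log\kappa)$.

**Proposition V.1.** *Suppose $L$ divides $N$, and put $\Sigma=\mathbb R^L$ and $\kappa=32^L$. There is a network that is $\kappa$-conditioned on $\mathcal P(\Sigma)$ with*

$$M=2N=\frac{10\,N\,m(\Sigma,2\kappa)}{\log_2\kappa}$$

*nodes.*

*Proof.* Here $m(\Sigma,2\kappa)=L$, which gives the second equality. Let $D=N/L$, number the streams from $0$ to $L-1$, and feed stream $l$ into node $lD$ of a ring with $2N$ nodes.

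Identify vectors with polynomials. The input $(g_tv)_t$ produces the state $v(x^D)g(x)$, whose degree is below $2N$. Write $g(x)=\sum_{i<D}x^ig^{(i)}(x^D)$, where each $g^{(i)}$ has degree below $L$. The squared norm of the state is then $\sum_i\|v\,g^{(i)}\|^2$, and $\sum_i\|g^{(i)}\|^2=\|g\|^2$.

The Mahler measure $\mathcal M$ is multiplicative, and every polynomial $u$ of degree below $L$ satisfies $\mathcal M(u)\le\|u\|\le2^{L-1}\mathcal M(u)$ [22]. This gives the left inequality below, and Young's convolution inequality gives the right one:

$$16^{1-L}\|v\|^2\|g^{(i)}\|^2\le\|v\,g^{(i)}\|^2\le L\|v\|^2\|g^{(i)}\|^2 .$$

Summing over $i$ shows that the condition number is at most $L\,16^{L-1}\le32^L$. ∎

### B. A basis that favors non-orthogonal networks

Theorem II.2 allows arbitrary bases, and the resulting models need not be time-homogeneous. The next example shows that Theorem IV.1 cannot be extended to all of them.

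**Theorem V.2.** *Let $1\le K\le L$, put $M_0=\lceil2C_0K\log(eNL/K)\rceil$, and suppose $N\ge1440M_0$. There is an orthonormal basis $\Psi$ of $\mathbb R^{NL}$ such that, on the inputs that are $K$-sparse in $\Psi$,*

*(i) a delay line with $M_0$ nodes is $5/4$-conditioned, and*

*(ii) every $\kappa$-conditioned orthogonal network has at least $KN/(40\kappa)$ nodes.*

The idea is to perturb a basis of sinusoids so that the most recent samples carry a sketch of all the coefficients. A delay line keeps these samples and forgets the rest. An orthogonal network cannot forget, and it resonates with the sinusoids.

*Proof.* Let $H_n$ be the orthogonal Hartley matrix, with entries

$$n^{-1/2}\big(\cos(2\pi tk/n)+\sin(2\pi tk/n)\big),$$

and let $H=H_L\otimes H_N$. The entries of $H$ have magnitude at most $2/\sqrt{NL}$. Let $U$ consist of the $M_0$ rows of $H$ that correspond to ages $0,\dots,M_0-1$ of the first stream. Every $K$-sparse unit vector $y$ satisfies

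$$\|Uy\|\le\rho:=2\sqrt{\frac{M_0K}{NL}}<\frac1{10}.$$

Apply Fact II.1 inside $\ker U$, which has dimension $d=NL-M_0\ge NL/2$, to the projections of the $\binom{NL}K$ coordinate subspaces. We obtain an $M_0\times NL$ matrix $V$ with orthonormal rows and $UV^T=0$. Projection onto $\ker U$ retains at least $99\%$ of the energy of $y$, so

$$0.89\le\frac d{M_0}\|Vy\|^2\le1.1\tag{8}$$

for every $K$-sparse unit vector $y$. In particular, $\|Vy\|\le\rho$.

The matrix $(U-V)/\sqrt2$ has orthonormal rows. Hence $Q=I-(U-V)^T(U-V)$ is orthogonal, and $UQ=V$. Set $\Psi=HQ$. For every $K$-sparse unit vector $y$,

$$\|(\Psi-H)y\|=\sqrt2\,\|(U-V)y\|\le3\rho.\tag{9}$$

(i) Consider the delay line that holds the last $M_0$ samples of the first stream. It maps the input $\Psi y$ to $UQy=Vy$, and (8) shows that it is $5/4$-conditioned.

(ii) Scale an orthogonal network so that it has bounds $(1,\kappa)$. Summing the lower bound over the columns of $\Psi$ gives $NL\le\|A\|_F^2=N\|Z\|_F^2$. In a unitary eigenbasis of $W$, some coordinate of the state therefore has the form

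$$\ell(s)=\sum_te^{\mathrm iwt}z^Ts_t,\qquad z\in\mathbb C^L,\quad\|z\|^2\ge L/M.$$

We build a sparse input on which $\ell$ is large. Choose $k$ with $|w-2\pi k/N|\le\pi/N$ modulo $2\pi$. The unit vector $g_t=N^{-1/2}e^{-2\pi\mathrm ikt/N}$ satisfies $|\sum_te^{\mathrm iwt}g_t|^2\ge4N/\pi^2$. It lies in the complex span of columns $k$ and $-k$ of $H_N$. By the Cauchy–Schwarz inequality, one of these columns, say $k'$, has

$$\Big|\sum_te^{\mathrm iwt}(H_N)_{t,k'}\Big|^2\ge\frac{2N}{\pi^2}\ge\frac N5 .$$

The $K$ largest entries of $H_L^Tz$ carry at least a fraction $K/L$ of its energy, and either their real or their imaginary parts carry half of that. So some real $K$-sparse unit vector $u$ has $|z^TH_Lu|^2\ge K\|z\|^2/(2L)$. The $K$-sparse unit vector $y=u\otimes e_{k'}$ then satisfies

$$|\ell(Hy)|\ge\sqrt{\frac{KN}{10L}}\,\|z\|.$$

Since $|\ell(s)|\le\sqrt N\|z\|\|s\|$, Equation (9) and the assumption on $N$ give

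$$|\ell((\Psi-H)y)|\le6\sqrt{\frac{M_0K}L}\,\|z\|\le\frac12\sqrt{\frac{KN}{10L}}\,\|z\|.$$

We conclude that $\kappa\ge|\ell(\Psi y)|^2\ge KN\|z\|^2/(40L)\ge KN/(40M)$. ∎

Because $\mu^2(\Psi)\le N$, part (ii) shows that, at fixed conditioning, no orthogonal design can improve the factor $K\mu^2$ of Theorem II.2 on this basis by more than a constant. Part (i) shows that a non-orthogonal design removes $\mu^2$ entirely.

## VI. Conclusions

On time-homogeneous input models, orthogonal networks match all linear networks, up to a factor $O(\log2\kappa)$ in size and a factor of two in conditioning. When the structure lies across the streams, a static compression followed by buffers matches them in the same sense. For general sparsity bases the picture is different, and orthogonality can cost a factor of order $N/\log(NL)$ in the number of nodes.

Our orthogonal networks are designed rather than drawn at random, and we have not determined the best power of the logarithm in Theorem II.2. For inputs that are sparse in time, Theorem IV.1 shows that the search for the best network can be confined to the orthogonal class. It also remains open whether the factor $\log(8/\gamma)$ is needed in Theorem IV.1, as its counterpart is in Theorem IV.3.
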